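\documentclass[11pt,reqno]{amsart}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\lo}{\underline{T}}
\newcommand{\hi}{\overline{T}}
\DeclareMathOperator{\essinf}{ess\,inf}
\DeclareMathOperator{\esssup}{ess\,sup}

\title[When Does Competition Lower the Price of Risk?]{When Does Competition Lower the Price of Risk?\\ Substitutes in Pure-Exchange Economies with Concave Risk-Averse Utilities}
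\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine when equilibrium risk premia respond monotonically to competition and to aggregate risk, in an exchange economy with bounded endowments on an atomless probability space. When incumbents and entrants have concave law-invariant monetary utilities, the answer is a substitutes condition on the demand for layers of risk. If all incumbents satisfy it, then the equilibrium pricing distortions form a complete lattice and three laws hold. The lowest and highest risk premia of every layer weakly fall when an agent with no endowment enters; they weakly rise when the aggregate endowment becomes more dispersed; and returns to entry diminish. If a utility violates the condition, each law fails in a market whose other agents have Yaari dual utilities. With unrestricted endowments, translation invariance is also necessary for the entry law, up to an increasing transformation, among concave risk-averse utilities that increase strictly and without bound in cash. The condition is strictly weaker than gross substitutes. It holds for all optimized certainty equivalents. It holds for a smooth, strictly concave shortfall utility exactly when absolute risk aversion is monotone, and for a positively homogeneous utility only when that utility is a dual utility. In particular, imposing a regulatory floor on an internal capital model can make competition raise reinsurance premia.
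\end{abstract}

\maketitle

\section{Introduction}

A market for risk puts a price on each layer of the aggregate endowment, and three things are commonly expected of it. Risk premia should fall when a new risk bearer enters. They should rise when there is more risk to bear. An entrant should add less to the market once others have entered. These laws can be read off the formulas in two classical cases. With exponential utilities, in the model of \citet{Borch} and \citet{Buhlmann}, the pricing kernel is an exponential tilt governed by total risk tolerance. With the dual utilities of \citet{Yaari}, the price of a layer is set by the agents who are most optimistic about it \citep{BLW}.

Outside these cases, much more is known about allocations than about prices. The comonotone improvement theorem of \citet{LM} reduces efficient risk sharing to a division of layers. For law-invariant monetary utilities, comonotone optima exist \citep{JST08,FS08}, and equilibrium prices are the supergradients of a representative utility \citep{FK}. \citet{GZ} describe the shape of the optima when the utilities are also positively homogeneous. They observe that the layerwise price bounds for dual utilities do not readily extend to that class, and they leave the further study of pricing measures open. As for comparative statics, \citet{GS02} examine the effect of changes in risk on the price of the risky asset under expected utility, and \citet{BL} design transfers in risk-sharing pools that are monotone under entry. To our knowledge, the preferences under which the three laws hold have not been identified.

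We identify them here. Say that a law-invariant monetary utility \emph{has substitutes} if, on every finite set of states, raising the price of one layer does not reduce the demand for the others, as long as the ranking of the pricing kernel is preserved. Our main result has three parts. First, if all incumbents have substitutes, then pricing distortions form a complete lattice and the three laws hold, for entrants with any law-invariant monetary utility (Theorem \ref{thm:main}). Here entrants bring no endowment, and risk is ordered by dispersion. Second, if a monetary utility does not have substitutes, then each law fails in a market that it shares with dual utilities only (Theorem \ref{thm:converse}). Third, the entry law also fails, for suitable endowments, for every concave risk-averse utility that increases strictly and without bound in cash and is not a transform of a monetary utility (Theorem \ref{thm:wealth}). Among such utilities there is therefore a largest class that contains the dual utilities and obeys the entry law. None of these results assumes differentiability.

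We then decide the condition for four standard families (Theorem \ref{thm:families}). Optimized certainty equivalents always have substitutes. A smooth, strictly concave shortfall utility has substitutes exactly when absolute risk aversion is monotone. An average of entropic utilities fails as soon as it mixes distinct finite positive risk aversions. A positively homogeneous utility has substitutes only if it is a dual utility. In the language of risk measures, every law-invariant coherent risk measure other than a distortion risk measure belongs to a market in which entry raises a premium. We exhibit this effect with two of the agents from the numerical example of \citet{GZ}.

The pattern of these results comes from the theory of gross substitutes. Lattices of prices, diminishing returns to bidders, and maximal-domain theorems appear in \citet{KC}, \citet{GS99}, \citet{AM}, and \citet{MS}; see also \citet{GHS}. That theory rests on submodularity of the indirect utility and on the theorem of \citet{Topkis}. It does not give the exact answer here, because risk aversion confines layer prices to convex functions, and the minimum of two convex functions need not be convex. Our condition is strictly weaker than gross substitutes, although the two agree for strictly risk-averse agents, and its sufficiency is proved by following the equilibrium across the faces of the set of prices. Comparative statics in the convex order also arise in persuasion \citep{CS}, where the objective is linear in the distribution. \citet{WY} classify risk measures that are submodular for the pointwise order of losses, and they too find only distortions in the coherent case. Their lattice is a different one.

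Section \ref{sec:formulation} sets up the market, and Section \ref{sec:layers} expresses equilibrium prices through distortions. Section \ref{sec:main} contains the main results. Section \ref{sec:risk} turns to risk measures and gives a numerical illustration. Section \ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Problem Formulation}
\label{sec:formulation}

Let $(\Omega,\mathcal F,\Pr)$ be atomless, and let $\X:=L^\infty(\Omega,\mathcal F,\Pr)$.

\begin{definition}
\label{def:utility}
A functional $U:\X\to\R$ is:
\begin{itemize}
\item a \emph{risk-averse utility} if it is concave, preserves second-order stochastic dominance (SSD), and each map $c\mapsto U(Z+c)$ is strictly increasing and tends to $\infty$ as $c\to\infty$;
\item a \emph{monetary utility} if it is monotone, concave, and $U(Z+c)=U(Z)+c$ for all $Z\in\X$ and $c\in\R$;
\item \emph{strictly risk averse} if $U(Z')>U(Z)$ whenever $Z'\ne Z$ is a conditional expectation of $Z$.
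\end{itemize}
\end{definition}

A monetary utility is risk averse if and only if it is law invariant \citep[Corollary 4.5]{GZ}.

A \emph{market} consists of $n\ge1$ agents with risk-averse utilities $U_i$ and endowments $X_i\in\X$. The aggregate endowment is $S:=\sum_iX_i$. An \emph{equilibrium} is a probability measure $\Q\ll\Pr$ together with payoffs $Y_i\in\X$ that sum to $S$, where each $Y_i$ maximizes $U_i$ subject to $\E^\Q[Y_i]\le\E^\Q[X_i]$.

The claim $\One_{\{S>x\}}$ is a \emph{layer} of $S$. Its price is $\Q(S>x)$, and its \emph{risk premium} is $\Pr(S>x)-\Q(S>x)$. A higher price thus means a lower risk premium. An \emph{entrant} is an additional agent with zero endowment, so that entry leaves $S$ unchanged.

\begin{definition}
Suppose that $S$ takes finitely many values. Entry is \emph{perverse} if equilibria exist before and after entry, and some layer of $S$ has a strictly higher risk premium in every equilibrium after entry than in every equilibrium before entry.
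\end{definition}

\section{Layers and Their Prices}
\label{sec:layers}

In this section all utilities are law-invariant monetary utilities. The material is standard duality, arranged for later use.

\subsection{Distortions and Penalty Functions}

Let $\D$ be the set of convex functions $T:[0,1]\to[0,1]$ with $T(0)=0$ and $T(1)=1$, ordered pointwise. Its elements are non-decreasing and continuous on $[0,1)$, and the greatest is the identity $\Id$. Under pointwise convergence $\D$ is compact. It is metrizable, since its elements are determined by their values at the rationals.

Fix a uniform random variable $\xi$ on $(0,1)$, and let $L_t:=\One_{\{\xi\le t\}}$ be the layer that pays with probability $t$. For $Z\in\X$, let $\mu_Z$ be the image of Lebesgue measure on $(\essinf Z,\esssup Z)$ under $x\mapsto\Pr(Z>x)$. Then $Z$ has the same law as $\essinf Z+\int L_t\,\mu_Z(dt)$, so $\mu_Z$ records how much of each layer $Z$ contains. Every finite positive measure on $(0,1)$ arises in this way, and $\mu_{Y+Z}=\mu_Y+\mu_Z$ for comonotone $Y$ and $Z$. We call $S'$ \emph{more dispersed} than $S$ if $\mu_{S'}\ge\mu_S$. This is the Bickel--Lehmann order: the quantile function of $S'$ minus that of $S$ is non-decreasing.

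Write $\langle T,\mu\rangle:=\int T\,d\mu$, which is continuous in $T\in\D$ by dominated convergence. The \emph{dual utility} with distortion $T\in\D$ is
\[
I_T(Z):=\int Z\,dT\circ\Pr=\essinf Z+\langle T,\mu_Z\rangle .
\]
The \emph{penalty} of $U$ is $\alpha_U(T):=\sup_{Z\in\X}\{U(Z)-I_T(Z)\}\in(-\infty,\infty]$. For instance, the penalty of $I_{T_0}$ is $0$ when $T\ge T_0$ and $\infty$ otherwise. The \emph{representative utility} of a market is
\[
W(S):=\sup\Big\{\sum_iU_i(Y_i):\ \sum_iY_i=S\Big\}.
\]

\begin{lemma}
\label{lem:dual}
The penalty $\alpha_U$ is convex, lower semicontinuous, and non-increasing, with $\alpha_U(\Id)=U(0)$. Moreover,
\[
U(Z)=\min_{T\in\D}\{I_T(Z)+\alpha_U(T)\}.
\]
The supremum defining $W(S)$ is attained by a comonotone allocation, $W$ is a law-invariant monetary utility, and $\alpha_W=\sum_i\alpha_{U_i}$.
\end{lemma}

\begin{proof}
The first claims follow from the definition and from $U(Z)\le U(\E[Z])$. The representation, with an infimum over continuous $T$, is the Kusuoka-type representation of \citet{Dana} and \citet{JST06}. The remaining $T$ cannot lower the infimum, by the definition of $\alpha_U$, and it is attained by compactness. For attainment of the supremum and the properties of $W$, see \citet{JST08} and \citet[Theorem 2.5]{FS08}. Finally, $I_T$ is additive over comonotone payoffs, and any $n$ laws have a comonotone coupling. Hence $\sup_S\{W(S)-I_T(S)\}=\sum_i\alpha_{U_i}(T)$.
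\end{proof}

For every finite \emph{signed} measure $\mu$ on $(0,1)$, set
\[
w_U(\mu):=\min_{T\in\D}\{\langle T,\mu\rangle+\alpha_U(T)\}.
\]
Thus $U(Z)=\essinf Z+w_U(\mu_Z)$. We drop the subscript when the utility is clear. We will exchange a minimum over a compact convex set with a supremum over a convex set, for functions that are convex and lower semicontinuous in the first variable and concave in the second \citep{Fan}. Infinite values cause no difficulty, since they occur only in a term that is free of the second variable.

\subsection{Equilibrium Prices}

The \emph{pricing distortions} of a market at $S$ form the non-empty compact set
\[
\T(S):=\operatorname*{arg\,min}_{T\in\D}\Big\{\langle T,\mu_S\rangle+\sum_i\alpha_{U_i}(T)\Big\}.
\]
Let $\lo_S(t)$ and $\hi_S(t)$ be the lowest and highest values of $T(t)$ over $T\in\T(S)$. For $\Q\ll\Pr$ with density $H$, put $T_\Q(t):=\int_0^tF_H^{-1}(s)\,ds$. Note that $T_\Q\ge T_{\Q'}$ means that the density of $\Q$ is smaller than that of $\Q'$ in the convex order.

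\begin{proposition}
\label{prop:equilibrium}
If $\Q$ is an equilibrium pricing measure, then $T_\Q\in\T(S)$ and $\Q(S>x)=T_\Q(\Pr(S>x))$ for all $x$. Conversely, every continuous $T\in\T(S)$ equals $T_\Q$ for some equilibrium pricing measure $\Q$.
\end{proposition}

\begin{proof}
By the Hardy--Littlewood inequality, $I_{T_\Q}(Z)$ is the least price of a payoff with the law of $Z$. By law invariance and translation invariance, the demand problem of agent $i$ therefore has value $\E^\Q[X_i]+\alpha_{U_i}(T_\Q)$. In equilibrium,
\[
W(S)\ge\E^\Q[S]+\alpha_W(T_\Q)\ge I_{T_\Q}(S)+\alpha_W(T_\Q)\ge W(S).
\]
So $T_\Q\in\T(S)$ and $\E^\Q[S]=I_{T_\Q}(S)$. Since $\Q(S>x)\ge T_\Q(\Pr(S>x))$ and both sides are right-continuous, they are equal.

Conversely, take a uniform variable $\xi_S$ of which $S$ is a non-increasing function, and let $d\Q/d\Pr=T'(\xi_S)$. Then $T_\Q=T$ and $\E^\Q[S]=I_T(S)$. Take an allocation attaining $W(S)$, and shift it by constants so that all budgets bind. Then $\sum_i(U_i(Y_i)-\E^\Q[Y_i])=\sum_i\alpha_{U_i}(T)$, so each $Y_i$ is optimal.
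\end{proof}

\begin{remark}
Distortions with a jump at $1$ cannot be left out. If all agents use $\essinf$ and $S$ is uniform, the only pricing distortion is $\One_{\{1\}}$, and no countably additive equilibrium exists. The existence statement in \citet{GZ} thus needs a continuity hypothesis.
\end{remark}

\subsection{Finitely Many Layers}

A \emph{grid} $\pi$ is a finite set of nodes $t_1<\dots<t_m$ in $(0,1)$. We put $t_0=0$ and $t_{m+1}=1$. A vector $x\in\R^m$ is identified with the piecewise affine function through $(0,0)$, the points $(t_k,x_k)$, and $(1,1)$. Let $\D_\pi\subset\R^m$ be the polytope of those $x$ that belong to $\D$. Its interior consists of the functions whose successive slopes are positive and strictly increasing. We write $e_k$ for the unit vectors.

Replacing $T\in\D$ by its interpolant on $\pi$ raises $T$, and so does not raise $\alpha(T)$. Hence, for signed $\mu$ carried by $\pi$,
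\begin{equation}
\label{eq:grid}
w(\mu)=\min_{x\in\D_\pi}\{\mu\cdot x+\alpha(x)\}.
\end{equation}
In particular, if $S$ takes finitely many values, then equilibria exist, and every $T\in\T(S)$ gives the layer prices of one of them.

An agent who can buy the layers of $\pi$ at arbitrary prices $x\in\R^m$, as in a comonotone market, has indirect utility
\[
\bar\alpha_\pi(x):=\sup_{d\in\R^m_+}\{w(d)-x\cdot d\}.
\]
By \eqref{eq:grid} and the minimax theorem, $\bar\alpha_\pi(x)=\inf\{\alpha(y):y\in\D_\pi,\ y\le x\}$. For $x\ge0$, let $\hat x\in\D_\pi$ be the greatest convex minorant of $x$. It is also the greatest element of $\D$ that lies below $x$ at the nodes. Then
\begin{equation}
\label{eq:indirect}
\bar\alpha_\pi(x)=\alpha(\hat x)\ \text{ if }x\ge0,\qquad \bar\alpha_\pi(x)=\infty\ \text{ otherwise}.
\end{equation}
Where it exists, $-\partial\bar\alpha_\pi/\partial x_k$ is the demand for the layer $L_{t_k}$.

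\section{Characterization of Monotone Equilibrium Prices}
\label{sec:main}

\subsection{Substitutes}

For $x,y\in\D_\pi$, let $x\vee_\pi y$ and $x\wedge_\pi y$ be their coordinatewise maximum and minimum. The maximum always lies in $\D_\pi$, but the minimum need not.

\begin{definition}[Substitutes]
A law-invariant monetary utility \emph{has substitutes} if, for every grid $\pi$ and all $x,y\in\D_\pi$ such that $x\wedge_\pi y\in\D_\pi$,
\begin{equation}
\label{eq:sub}
\alpha(x\vee_\pi y)+\alpha(x\wedge_\pi y)\le\alpha(x)+\alpha(y).
\end{equation}
\end{definition}

Dual utilities have substitutes. Since penalties add, so does the representative utility of a market in which every agent has substitutes. The next lemma gives the description in terms of demand.

\begin{lemma}
\label{lem:smooth}
If $U$ has substitutes and $\alpha$ is $C^2$ near an interior point of $\D_\pi$, then $\partial_j\partial_k\alpha\le0$ at that point for $j\ne k$. Conversely, if for every grid $\alpha$ is finite and $C^2$ on the interior of $\D_\pi$ and satisfies these inequalities there, then $U$ has substitutes.
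\end{lemma}

\begin{proof}
For the first claim, apply \eqref{eq:sub} to $x+\varepsilon e_j$ and $x+\varepsilon e_k$. For the second, the four points in \eqref{eq:sub} span a parallelogram in $\D_\pi$, whose sides $(x-y)^+$ and $(y-x)^+$ have disjoint supports. Shrink it slightly toward an interior point and integrate the mixed derivative over it. Then undo the shrinking, using that a lower semicontinuous convex function is continuous along segments.
\end{proof}

\subsection{The Main Result}

The three theorems below are proved in Appendix \ref{app:main}.

\begin{theorem}
\label{thm:main}
Suppose that every agent in a market has a law-invariant monetary utility with substitutes, and let $S\in\X$.
\begin{enumerate}[label=(\roman*)]
\item The set $\T(S)$ is a complete lattice under the pointwise order. Its least and greatest elements are $\lo_S$ and $\hi_S$.
\item If $S'$ is more dispersed than $S$, then $\lo_{S'}\le\lo_S$ and $\hi_{S'}\le\hi_S$.
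\item If an agent with any law-invariant monetary utility enters, then $\lo_S(t)$ and $\hi_S(t)$ weakly increase for every $t$.
\item Let $A$ and $B$ be entrants with any law-invariant monetary utilities, and let $W^A$, $W^B$, and $W^{AB}$ be the representative utilities after their entry. Then
\begin{equation}
\label{eq:returns}
W^{AB}(S)-W^A(S)\le W^B(S)-W(S).
\end{equation}
\end{enumerate}
\end{theorem}

In (ii), layers of $S$ and $S'$ are matched by their probabilities. When the pricing distortion is unique and continuous, the theorem says that entry lowers the pricing kernel in the convex order, and that dispersion raises it. Part (iii) also gives a layerwise bound on equilibrium prices: each layer costs at least its lowest price in any submarket that bears $S$ alone.

\begin{theorem}
\label{thm:converse}
Let $U$ be a law-invariant monetary utility that does not have substitutes. Then there are $T_0,T_1,T_2\in\D$ such that the following hold in the market $\{U,I_{T_0}\}$.
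\begin{enumerate}[label=(\roman*)]
\item For some finitely valued $S$, inequality \eqref{eq:returns} fails for the entrants $I_{T_1}$ and $I_{T_2}$.
\item For some finitely valued $S$, the entry of $I_{T_2}$ is perverse.
\item There are finitely valued $S$ and $S'$, with $S'$ more dispersed than $S$, and a layer probability $t$ common to both, such that $\lo_{S'}(t)>\hi_S(t)$.
\end{enumerate}
\end{theorem}

The restriction to monetary utilities is forced as well. The proof uses the fact that individual endowments are unrestricted, so that they may contain large offsetting positions.

\begin{theorem}
\label{thm:wealth}
Let $U$ be a risk-averse utility, in the sense of Definition \ref{def:utility}, that is not a strictly increasing transform of a monetary utility. Then there are $T_0,T_1\in\D$ and finitely valued endowments for which the entry of $I_{T_1}$ into the market $\{U,I_{T_0}\}$ is perverse.
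\end{theorem}

\begin{corollary}
\label{cor:largest}
Let $\mathcal U$ be a class of risk-averse utilities that contains all dual utilities. Entry is never perverse, for any endowments and any incumbents and entrant drawn from $\mathcal U$, if and only if every member of $\mathcal U$ is a strictly increasing transform of a law-invariant monetary utility with substitutes.
\end{corollary}

\begin{proof}
Strictly increasing transforms do not change equilibria. Sufficiency follows from Theorem \ref{thm:main}(iii) and the observation after \eqref{eq:grid}. Necessity follows from Theorems \ref{thm:wealth} and \ref{thm:converse}(ii).
\end{proof}

The lattice property also yields uniqueness along every ray.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:main}, for all but countably many $\lambda>0$, all equilibrium pricing measures for the aggregate endowment $\lambda S$ give $S$ the same distribution.
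\end{corollary}

\begin{proof}
By Theorem \ref{thm:main}(i) and \eqref{eq:danskin} below, the concave function $\lambda\mapsto w(\lambda\mu_S)$ has one-sided derivatives $\langle\lo_{\lambda S},\mu_S\rangle$ and $\langle\hi_{\lambda S},\mu_S\rangle$. They agree outside a countable set, and then $\lo_{\lambda S}=\hi_{\lambda S}$ holds $\mu_S$-a.e. Now apply Proposition \ref{prop:equilibrium}.
\end{proof}

\subsection{Gross Substitutes in the Comonotone Market}

In line with \citet{AM} and \citet{MS}, say that $U$ has \emph{gross substitutes} if $\bar\alpha_\pi$ is submodular on all of $\R^m$ for every grid. The set $\D$ is itself a lattice. Its join $T\vee T'$ is the pointwise maximum, and its meet $T\sqcap T'$ is the greatest convex minorant of the pointwise minimum.

\begin{proposition}
\label{prop:gs}
A law-invariant monetary utility has gross substitutes if and only if
\begin{equation}
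\label{eq:lattice}
\alpha(T\vee T')+\alpha(T\sqcap T')\le\alpha(T)+\alpha(T')\quad\text{for all }T,T'\in\D .
\end{equation}
Gross substitutes implies substitutes. The converse holds for strictly risk-averse utilities.
\end{proposition}

The proof is in Appendix \ref{app:families}. In general the converse is false, and Appendix \ref{app:counter} gives an example. So Theorem \ref{thm:main} covers penalties that are not submodular on $\D$.

The stronger property is stable under several operations. For a continuous and strictly increasing $\omega\in\D$, let $U^\omega(Z)$ be the value of $U$ at a payoff with survival function $\omega(\Pr(Z>\cdot))$. This \emph{rank-dependent version} of $U$ equals $\min_T\{I_{T\circ\omega}(Z)+\alpha_U(T)\}$, and so it is a law-invariant monetary utility.

\begin{proposition}
\label{prop:closure}
The law-invariant monetary utilities with gross substitutes include the dual utilities. They are closed under forming representative utilities, convex combinations with a dual utility, rank-dependent versions, and real-valued pointwise limits.
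\end{proposition}

\begin{proof}
The first two claims follow from \eqref{eq:lattice}. For $\lambda\in(0,1]$, the indirect utility of $\lambda U+(1-\lambda)I_{T}$ is $\lambda\bar\alpha_\pi\big((x-(1-\lambda)T|_\pi)/\lambda\big)$. That of $U^\omega$ on $\pi$ is $\bar\alpha_{\omega(\pi)}$. Both are submodular. For limits, consider
\begin{equation}
\label{eq:moreau}
A_\varepsilon(p):=\max_{d\in\R^m_+}\Big\{w(d)-p\cdot d-\frac\varepsilon2|d|^2\Big\}=\min_{x\in\R^m}\Big\{\bar\alpha_\pi(x)+\frac{|x-p|^2}{2\varepsilon}\Big\},
\end{equation}
which increases to $\bar\alpha_\pi(p)$ as $\varepsilon\downarrow0$. Partial minimization preserves submodularity, so $\bar\alpha_\pi$ is submodular if and only if every $A_\varepsilon$ is. The functions $w$ of all monetary utilities share a Lipschitz constant. Pointwise convergence of utilities therefore implies pointwise convergence of $A_\varepsilon$.
\end{proof}

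\subsection{Standard Families}

The next theorem, proved in Appendix \ref{app:families}, treats the class studied by \citet{GZ}, the optimized certainty equivalents of \citet{BT}, shortfall utilities \citep{FollmerSchied}, and averages of entropic utilities, which are monotone additive statistics in the sense of \citet{MPST}.

\begin{theorem}
\label{thm:families}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item A positively homogeneous law-invariant monetary utility has substitutes if and only if it is a dual utility.
\item Let $u:\R\to\R$ be concave and non-decreasing, with $\sup_z\{u(z)-z\}=0$. Then $U(Z)=\sup_{c\in\R}\{c+\E[u(Z-c)]\}$ has substitutes.
\item Let $u:\R\to\R$ be $C^2$, with $u(0)=0$, $u'>0$, and $u''<0$. Then $U(Z)=\max\{c:\E[u(Z-c)]\ge0\}$ has substitutes if and only if $-u''/u'$ is monotone.
\item Let $U_\gamma(Z)=-\gamma^{-1}\log\E[e^{-\gamma Z}]$, with $U_0=\E$ and $U_\infty=\essinf$, and let $\nu$ be a probability measure on $[0,\infty]$. Then $\int U_\gamma\,\nu(d\gamma)$ has substitutes if and only if the restriction of $\nu$ to $(0,\infty)$ is carried by at most one point.
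\end{enumerate}
In each case in which substitutes holds, so does gross substitutes.
\end{theorem}

By Proposition \ref{prop:closure}, the three laws hold in any market that mixes these positive cases and their rank-dependent versions. Part (iii) covers, for instance, reinsurers who price by the zero-utility principle and have decreasing absolute risk aversion.

\section{Entry in Risk-Sharing Markets}
\label{sec:risk}

\subsection{Coherent Risk Measures}

For a loss $X$, put $\rho(X):=-U(-X)$. Positively homogeneous monetary utilities become coherent risk measures. A pricing distortion $T$ becomes the concave function $g(t)=1-T(1-t)$, the premium for one unit of a loss layer that is reached with probability $t$. Theorems \ref{thm:converse} and \ref{thm:families}(i) then read as follows.

\begin{corollary}
Let $\rho$ be a law-invariant coherent risk measure that is not a distortion risk measure. There is a market, formed by $\rho$ and one coherent distortion risk measure, in which the entry of a second coherent distortion risk measure strictly raises the equilibrium premium of a layer.
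\end{corollary}

This applies to the maximum of a regulatory and an internal coherent distortion risk measure whenever the two distortions cross, since the maximum is then not comonotone additive. A weighted average of the two requirements behaves differently: by Proposition \ref{prop:closure}, it preserves gross substitutes for any internal model that has this property.

When incumbents and candidates all have substitutes, \eqref{eq:returns} makes the gain from entry a submodular function of the set of entrants. With a single coherent incumbent, this gain can be any monotone set function.

\begin{proposition}
Let $v$ be a non-decreasing function on the subsets of $\{1,\dots,k\}$, with $v(\varnothing)=0$. There are a positively homogeneous law-invariant monetary utility $U$, a finitely valued $S$, and $k$ dual utilities, such that the entry of any group $C$ of them into the market $\{U\}$ raises $W(S)$ by $v(C)$.
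\end{proposition}

\begin{proof}
Let $M=\max v$, and let $x^\circ$ be an interior point of $\D_\pi$ for a grid with $k+1$ nodes. For small $\varepsilon>0$, the following points lie in $\D_\pi$:
\[
T_i=x^\circ+\varepsilon M(e_i-ke_{k+1}),\qquad
y^D=x^\circ+\varepsilon\Big(M\sum_{i\in D}e_i+(v(D)-M|D|)\,e_{k+1}\Big),
\]
where $1\le i\le k$ and $D\subseteq\{1,\dots,k\}$. Let $U=\min_DI_{y^D}$ and $\mu_S=\One/\varepsilon$, and give entrant $i$ the utility $I_{T_i}$. By the minimax theorem, $\alpha_U(x)$ is $0$ if $x$ dominates a convex combination $y$ of the $y^D$, and $\infty$ otherwise. So the value after the entry of $C$ is the minimum over such $y$ of $\mu_S\cdot(y\vee_\pi\bigvee_{i\in C}T_i)$. This expression is affine in $y$, and at $y^D$ it equals $\mu_S\cdot x^\circ+v(D)+M|C\setminus D|$. The minimum is attained at $D=C$.
\end{proof}

\subsection{A Numerical Illustration}

We use two of the agents from the numerical example of \citet{GZ}. The incumbent holds the larger of two capital requirements: Expected Shortfall at level $2.5\%$, and the distortion risk measure given by $\min\{(t/0.05)^{0.3},1\}$. The entrant uses Expected Shortfall at level $1\%$. Let the aggregate loss be $0$, $10$, or $20$, with probabilities $0.975$, $0.0225$, and $0.0025$. It has two layers of equal thickness, with the following unit charges.

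\begin{center}
\begin{tabular}{lcc}
 & Lower layer & Upper layer\\ \hline
Regulatory requirement & $1$ & $0.1$\\
Internal model & $0.8123$ & $0.4071$\\
Entrant & $1$ & $0.25$\\ \hline
\end{tabular}
\end{center}

Before entry the internal model binds, and the equilibrium premia are $(0.8123,\,0.4071)$. After entry they are
\[
\big(\lambda+0.8123(1-\lambda),\ \min\{0.25,\ 0.1\lambda+0.4071(1-\lambda)\}\big),
\]
where $\lambda\in[0,1]$ maximizes the sum of the two entries. The unique maximizer is $\lambda\approx0.5115$, which gives $(0.9083,\,0.25)$. Competition raises the premium of the lower layer by about $12\%$. The entrant takes part of the upper layer, which makes the regulatory requirement bind for the incumbent, and that requirement charges more for the lower layer.

\section{Conclusion}
\label{sec:conclusion}

Among the risk-averse utilities of Definition \ref{def:utility}, the monetary utilities with substitutes form, up to increasing transformations, the largest class that contains the dual utilities and in which entry is never perverse. On this class, risk premia also increase with the dispersion of aggregate risk, and returns to entry diminish. The class includes many convex risk measures in common use, but no coherent ones beyond the distortions. Our results concern prices and total welfare. They do not order the shares of individual agents, and they rely on a common probability measure.

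\appendix

\section{Proofs of the Main Results}
\label{app:main}

\subsection{Two Lemmas}

\begin{lemma}
\label{lem:path}
Let $x:[0,1]\to\R^m$ be Lipschitz, and let $\sigma$ map $[0,1]$ into a finite set. Suppose that for each $\theta$ we have $x(\theta')\ge x(\theta)$ whenever $\theta'>\theta$ is close enough to $\theta$ and $\sigma(\theta')=\sigma(\theta)$. Then $x$ is non-decreasing. The same holds with the order reversed.
\end{lemma}

\begin{proof}
A subset of $\R$ has only countably many points that are isolated from the right. So all but countably many $\theta$ are limits from the right of points with the same value of $\sigma$. Hence $x'\ge0$ almost everywhere.
\end{proof}

\begin{lemma}
\label{lem:key}
If $U$ has substitutes, then for every finite signed measure $\mu$ and all finite measures $a,b\ge0$,
\begin{equation}
\label{eq:dd}
w(\mu+a+b)+w(\mu)\le w(\mu+a)+w(\mu+b).
\end{equation}
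By a change of base point, the same holds for $a,b\le0$.
\end{lemma}

\begin{proof}
First let $\mu$, $a$, and $b$ be carried by a grid $\pi$. Put $\mathcal E(y):=\int_0^1y'(t)^2\,dt$. On any grid, $\mathcal E$ is a sum of convex functions of differences of adjacent coordinates, so it satisfies \eqref{eq:sub}. For $\varepsilon>0$, define $w_\varepsilon$ by \eqref{eq:grid} with $\alpha+\varepsilon\mathcal E$ in place of $\alpha$. By strong convexity, the minimizer $x(\mu)$ is unique and Lipschitz in $\mu\in\R^m$, and $\nabla w_\varepsilon(\mu)=x(\mu)$.

We claim that $x(\mu+b)\le x(\mu)$. Let $x_\theta:=x(\mu+\theta b)$, which minimizes
\[
F_\theta(y):=\langle y,\mu+\theta b\rangle+\alpha(y)+\varepsilon\mathcal E(y)
\]
over $\D_\pi$. Let $\sigma(\theta)\subseteq\pi$ be the set of nodes at which the slope of $x_\theta$ strictly increases. Fix $\theta$, and take $\theta'>\theta$ with $\sigma(\theta')=\sigma(\theta)=:\sigma$. If $\sigma$ is empty, both minimizers equal $\Id$. Otherwise both lie in $\D_\sigma$, and we form their minimum and maximum \emph{on the coarser grid} $\sigma$:
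\[
y^-:=x_\theta\wedge_\sigma x_{\theta'},\qquad y^+:=x_\theta\vee_\sigma x_{\theta'} .
\]
The slopes of $x_\theta$ on $\sigma$ increase strictly. For $\theta'$ close to $\theta$, so do those of the non-negative function $y^-$. Hence $y^\pm\in\D_\sigma\subseteq\D_\pi$. As functions on $[0,1]$, we have $y^-+y^+=x_\theta+x_{\theta'}$ and $y^-\le x_{\theta'}$. Applying \eqref{eq:sub} on $\sigma$ gives
\[
F_\theta(y^+)+F_{\theta'}(y^-)\le F_\theta(x_\theta)+F_\theta(x_{\theta'})+(\theta'-\theta)\langle y^-,b\rangle\le F_\theta(x_\theta)+F_{\theta'}(x_{\theta'}).
\]
By uniqueness, $y^-=x_{\theta'}$, so $x_{\theta'}\le x_\theta$. Lemma \ref{lem:path} proves the claim.

Since the claim holds at every base point,
\[
w_\varepsilon(\mu+a+b)-w_\varepsilon(\mu+b)=\int_0^1a\cdot x(\mu+b+sa)\,ds\le\int_0^1a\cdot x(\mu+sa)\,ds=w_\varepsilon(\mu+a)-w_\varepsilon(\mu).
\]
The function $\mathcal E$ is bounded on $\D_\pi$, so letting $\varepsilon\downarrow0$ gives \eqref{eq:dd}.

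For the general case, write a positive measure as $\mu_Z$ with $\essinf Z=0$, and round $Z$ down to a multiple $Z'$ of $\delta$. Then $\mu_{Z'}$ has finite support, and $|\langle T,\mu_Z-\mu_{Z'}\rangle|\le\delta$ for all $T\in\D$. Approximate $a$, $b$, and the positive and negative parts of $\mu$ in this way, and let $\delta\downarrow0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

The representative utility has substitutes, so $w:=w_W$ satisfies \eqref{eq:dd}. Let $\mu=\mu_S$. The one-sided directional derivatives of $w$ are
\begin{equation}
\label{eq:danskin}
w'(\mu;\eta)=\min_{T\in\T(S)}\langle T,\eta\rangle .
\end{equation}
Indeed, ``$\le$'' is immediate. If $T_s$ is a minimizer at $\mu+s\eta$, then $w(\mu+s\eta)-w(\mu)\ge s\langle T_s,\eta\rangle$, and cluster points of $T_s$ as $s\downarrow0$ lie in $\T(S)$. This gives ``$\ge$''. In particular, with $\delta_t$ the unit mass at $t\in(0,1)$,
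\begin{equation}
\label{eq:env}
\lo_S(t)=w'(\mu;\delta_t),\qquad \hi_S(t)=-w'(\mu;-\delta_t).
\end{equation}
These two formulas hold in any market of law-invariant monetary utilities.

(i) By \eqref{eq:dd}, $w'(\mu;\cdot)$ is subadditive on positive measures. So for every finite $F\subset(0,1)$,
\[
\min_{T\in\T(S)}\sum_{t\in F}T(t)\le\sum_{t\in F}\lo_S(t).
\]
Hence some $T\in\T(S)$ agrees with $\lo_S$ on $F$. By compactness, $\lo_S\in\T(S)$. Negative measures give $\hi_S\in\T(S)$ in the same way.

Let $T^*\in\D$ be the pointwise supremum of a non-empty subset of $\T(S)$, and add the agent $I_{T^*}$ to the market. Since $\hi_S\ge T^*$, the new set of pricing distortions is $\{T\in\T(S):T\ge T^*\}$. All agents still have substitutes, so this set has a least element, which is the supremum of the subset within $\T(S)$. A partially ordered set with a least element and all non-empty suprema is a complete lattice.

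(ii) Let $b=\mu_{S'}-\mu\ge0$ and $a=s\delta_t$. Apply \eqref{eq:dd} at the base points $\mu$ and $\mu-a$, divide by $s$, let $s\downarrow0$, and use \eqref{eq:env}.

(iii) Let $w_A$ be the function $w$ of the entrant, and $w^A$ that of the enlarged market. The entrant's penalty is $\sup_{a\ge0}\{w_A(a)-\langle T,a\rangle\}$. By the minimax theorem, for every signed $\eta$,
\begin{equation}
\label{eq:entrant}
w^A(\eta)=\sup_{a\ge0}\{w(\eta-a)+w_A(a)\}.
\end{equation}
By \eqref{eq:dd}, $w(\eta-a)-w(\eta)$ is non-decreasing in $\eta$ for each $a\ge0$. Hence so is $w^A-w$. The claim follows from \eqref{eq:env}, applied to both markets.

(iv) Inequality \eqref{eq:dd} and formula \eqref{eq:entrant} give, for all $a,b\ge0$,
\[
w(\mu-a-b)+w_A(a)+w_B(b)+w(\mu)\le w^A(\mu)+w^B(\mu).
\]
By two applications of \eqref{eq:entrant}, the supremum of the left side is $w^{AB}(\mu)+w(\mu)$. \qed

\subsection{Proof of Theorem \ref{thm:converse}}

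Choose a grid $\pi$ and $T_1,T_2\in\D_\pi$ for which \eqref{eq:sub} fails. Put $T_0=T_1\wedge_\pi T_2\in\D_\pi$ and $T_3=T_1\vee_\pi T_2$. For $\mu\in\R^m_+$, let
\[
w_j(\mu):=\min\{\mu\cdot x+\alpha_U(x):x\in\D_\pi,\ x\ge T_j\}.
\]
By \eqref{eq:grid}, $w_0$ is the value of the market $\{U,I_{T_0}\}$. The functions $w_1$, $w_2$, and $w_3$ are its values after the entry of $I_{T_1}$, of $I_{T_2}$, and of both.

(i) By compactness and lower semicontinuity, $w_j(K\One)-K\One\cdot T_j$ increases to $\alpha_U(T_j)\in(-\infty,\infty]$ as $K\to\infty$. Since $T_0+T_3=T_1+T_2$, for $\mu=K\One$ with $K$ large we obtain
\begin{equation}
\label{eq:increasing}
w_3(\mu)+w_0(\mu)>w_1(\mu)+w_2(\mu).
\end{equation}

(ii) Take a comonotone optimal allocation with both entrants present. It splits $\mu$ as $\eta+a+b$, where $\eta,a,b\in\R^m_+$ and
\begin{equation}
\label{eq:split}
w_3(\mu)=w_0(\eta)+a\cdot T_1+b\cdot T_2 .
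\end{equation}
By feasibility, $w_2(\eta+b)\ge w_0(\eta)+b\cdot T_2$ and $w_1(\mu)\ge w_0(\eta+b)+a\cdot T_1$. Therefore
\[
(w_2-w_0)(\eta+b)\ge w_3(\mu)-w_1(\mu)>(w_2-w_0)(\mu).
\]
So the Lipschitz function $w_2-w_0$ fails to be non-decreasing on $\R^m_+$, and one of its partial derivatives is negative on a set of positive measure. Choose $\mu_S$ in this set, strictly positive, at a point where $w_0$ and $w_2$ are both differentiable. By \eqref{eq:env}, the layer prices before and after entry are unique and equal the two gradients. One of these prices strictly falls.

(iii) We also have $w_2(\mu)\ge w_0(\eta+a)+b\cdot T_2$. With \eqref{eq:increasing}, \eqref{eq:split}, and the bound on $w_1(\mu)$, this gives
\[
w_0(\eta+a+b)-w_0(\eta+a)>w_0(\eta+b)-w_0(\eta).
\]
So $w_0(\cdot+b)-w_0(\cdot)$ has a positive partial derivative on a set of positive measure. Choose a strictly positive $\mu_S$ in this set at which both terms are differentiable, and let $\mu_{S'}=\mu_S+b$. \qed

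\subsection{Proof of Theorem \ref{thm:wealth}}

\emph{Step 1: Cost functions.} For $r\in\R$, let $B_r(Z)$ be the unique $c$ with $U(Z-c)=r$. This is a benefit function in the sense of \citet{Luenberger}, and it is a law-invariant monetary utility. Its penalty is $-C_r$, where
\[
C_r(T):=\inf\{I_T(Z):U(Z)\ge r\}.
\]
If $B_r-B_{r'}$ were constant for all $r,r'$, then $V=B_r-B_r(0)$ would not depend on $r$, and $U(Z)=U(V(Z))$. This is excluded. By Lemma \ref{lem:dual}, \eqref{eq:grid}, and the density of finitely valued payoffs, there are levels $r_0,r_1$ and a grid $\pi$ such that $C_{r_0}$ and $C_{r_1}$ do not differ by a constant on $\D_\pi$. By refining the grid, we may assume $m\ge2$.

For $y\in\D_\pi$, the infimum defining $C_r(y)$ is unchanged if $I_y(Z)$ is replaced by the linear cost $\E[y'(\xi)Z]$. So $r\mapsto C_r(y)$ is convex and non-decreasing. It is bounded above by $C_r(\Id)=-B_r(0)$, which tends to $-\infty$ as $r\to-\infty$. Hence it is either identically $-\infty$, or finite, strictly increasing, and onto $\R$.

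The set of $y\in\D_\pi$ of the second kind is convex and is closed under raising $y$ within $\D_\pi$. It contains a point other than $\Id$, by the choice of $\pi$. Such a point lies strictly below $\Id$ at every node, so the set has a non-empty interior $O$. By continuity along segments, $C_{r_0}-C_{r_1}$ is not constant on $O$. After exchanging $r_0$ and $r_1$ if necessary, we find a common point of differentiability $x\in O$, a node $k$, and a number $s$ with
\[
\partial_kC_{r_0}(x)>s>\partial_kC_{r_1}(x)\ge0 .
\]

\emph{Step 2: The economy.} Put $g_r(y):=C_r(y)-sy_k$, and fix a node $j\ne k$. Choose a small $\eta>0$, and then a small $\delta>0$, such that the points
\[
T_0:=x-\eta e_k,\qquad T_1:=T_0+\delta e_j,\qquad x+\delta e_j
\]
lie in $O$ and $g_{r_1}(T_1)>g_{r_1}(x+\delta e_j)$. For $i=0,1$, let
\[
P_i:=\{y\in\D_\pi:y\ge T_i\},\qquad F_i:=\{y\in P_i:y_l=T_i(t_l)\text{ for all }l\ne k\}.
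\]
By concavity, every maximizer of $g_{r_0}$ on $F_0$ has $y_k>x_k$, and every maximizer of $g_{r_1}$ on $F_1$ has $y_k<x_k$. The functions $G_i(r):=\max_{F_i}g_r$ are strictly increasing. As $T_0(t_j)\neq T_1(t_j)$, there are $c,\Lambda\in\R$ with
\[
c+\Lambda\,T_i(t_j)=G_i(r_i),\qquad i=0,1.
\]
Give the agent with utility $U$ the endowment $X_1:=c+\Lambda L_{t_j}+sL_{t_k}$. Let $S:=sL_{t_k}+K\sum_{l\ne k}L_{t_l}$, with $K>0$ to be chosen, and give $S-X_1$ to the agent $I_{T_0}$. The indices $i=0$ and $i=1$ refer to the market before and after the entry of $I_{T_1}$.

\emph{Step 3: Its equilibria.} A payoff maximizes $U$ on a budget set with value $r$ if and only if it maximizes $B_r$ there with value $0$. By Proposition \ref{prop:equilibrium}, its proof, and \eqref{eq:grid}, market $i$ therefore has an equilibrium with layer prices $y$ and utility level $r$ if and only if
\begin{equation}
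\label{eq:wealtheq}
y\ \text{maximizes}\ \ g_r(y)-K\sum_{l\ne k}y_l\ \ \text{on }P_i,\qquad\text{and}\qquad g_r(y)=c+\Lambda y_j .
\end{equation}
The second condition says that $C_r(y)$ is the price of $X_1$. Since $C_r(T_0)\le C_r(y)\le C_r(\Id)$, it confines $r$ to a compact interval $J$ that does not depend on $K$. Enlarge $J$ to contain $r_0$ and $r_1$.

Take $\varepsilon>0$ with $T_0-\varepsilon\One\in O$. By \eqref{eq:indirect}, the functions $y\mapsto C_r(\hat y)$ are concave, and for $r\in J$ they are uniformly bounded on $\{y\in\R^m:y\ge T_0-\varepsilon\One\}$. So the functions $g_r$, $r\in J$, have a common Lipschitz constant on $P_0\supseteq P_1$. By the error bound of \citet{Hoffman} for linear inequalities, the distance from $y\in P_i$ to $F_i$ is at most a constant times $\sum_{l\ne k}(y_l-T_i(t_l))$. Hence, for $K$ large and all $r\in J$, the maximizers in \eqref{eq:wealtheq} are exactly the maximizers of $g_r$ on $F_i$.

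The second condition in \eqref{eq:wealtheq} now reads $G_i(r)=G_i(r_i)$, that is, $r=r_i$. So both markets have equilibria. The price of the layer $L_{t_k}$ exceeds $x_k$ in each equilibrium before entry, and it is below $x_k$ in each equilibrium after entry. \qed

\section{Proofs of Proposition \ref{prop:gs} and Theorem \ref{thm:families}}
\label{app:families}

\subsection{Proof of Proposition \ref{prop:gs}}

Assume \eqref{eq:lattice}, and let $x,y\in\R^m_+$. The convex minorants of $x\vee_\pi y$ and $x\wedge_\pi y$ dominate $\hat x\vee\hat y$ and $\hat x\sqcap\hat y$, respectively. Since $\alpha$ is non-increasing, \eqref{eq:indirect} shows that $\bar\alpha_\pi$ is submodular.

Conversely, assume gross substitutes, and let $x,y$ be the restrictions of $T,T'\in\D$ to a dyadic grid. Then $\bar\alpha_\pi(x)\le\alpha(T)$ and $\bar\alpha_\pi(y)\le\alpha(T')$. As the mesh tends to zero, the convex minorants of $x\vee_\pi y$ and $x\wedge_\pi y$ decrease to $T\vee T'$ and $T\sqcap T'$. Lower semicontinuity gives \eqref{eq:lattice}. Gross substitutes implies \eqref{eq:sub} because $\bar\alpha_\pi=\alpha$ on $\D_\pi$.

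Now let $U$ be strictly risk averse with substitutes, and fix $\pi$ and $\varepsilon>0$. The maximizer $d(p)$ in \eqref{eq:moreau} is Lipschitz in $p$, and $\nabla A_\varepsilon=-d$. Put $x(p):=p+\varepsilon d(p)$. By the first-order condition, $d(p)$ attains $\bar\alpha_\pi(x(p))$. It suffices to show that $x(\cdot)$ is non-decreasing. For then $d_k$ is non-decreasing in $p_j$ when $j\ne k$, so that $A_\varepsilon$ and its limit $\bar\alpha_\pi$ are submodular.

Write $x=x(p)$ and $d=d(p)$, and let $\sigma$ be the set of kinks of $\hat x$. On $\sigma$ we have $\hat x=x$. We claim that $d$ vanishes off $\sigma$. Otherwise $Z=\sum_kd_kL_{t_k}$ differs from its conditional expectation $Z'$ given the cell of $\sigma$ that contains $\xi$. Since $I_{\hat x}(Z')=\hat x\cdot d\le x\cdot d$, we would obtain the contradiction
\[
\alpha(\hat x)\ge U(Z')-I_{\hat x}(Z')>U(Z)-x\cdot d=\bar\alpha_\pi(x)=\alpha(\hat x).
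\]

Take $p'\ge p$ close to $p$ with the same set $\sigma$, and denote the corresponding vectors by $x'$ and $d'$. Off $\sigma$ we have $x=p\le p'=x'$. On $\sigma$, put $z:=(x-x')^+$. As in the proof of Lemma \ref{lem:key}, the restrictions to $\sigma$ of $x-z$ and $x'+z$ lie in $\D_\sigma$. By the definition of the penalty, on this grid,
\[
\alpha(x-z)\ge\alpha(x)+z\cdot d,\qquad \alpha(x'+z)\ge\alpha(x')-z\cdot d' .
\]
Hence \eqref{eq:sub} gives $z\cdot(d-d')\le0$. Since $\varepsilon(d-d')\ge x-x'$, it follows that $z=0$. Thus $x\le x'$, and Lemma \ref{lem:path}, applied along increasing segments, completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:families}}

(i) By positive homogeneity, $\alpha$ takes only the values $0$ and $\infty$. In the market $\{U\}$ we therefore have $\T(0)=\{\alpha=0\}$. If $U$ has substitutes, this set has a least element $T_0$ by Theorem \ref{thm:main}(i), and $U=I_{T_0}$ by Lemma \ref{lem:dual}. The converse is in Proposition \ref{prop:closure}.

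(ii) Let $u^*(h):=\sup_z\{u(z)-hz\}$, which is convex and equals $\infty$ for $h<0$. For $y\in\R^m$, put $\beta(y):=\int_0^1u^*(y'(t))\,dt$. If $y\in\D_\pi$, then
\[
\alpha(y)=\sup_Z\E[u(Z)-y'(\xi)Z]=\beta(y).
\]
By Jensen's inequality, $\beta(\hat y)\le\beta(y)$ for all $y\ge0$. So $\bar\alpha_\pi(x)=\inf_{y\le x}\beta(y)$. The function $\beta$ is a sum of convex functions of differences of coordinates, and hence submodular. Partial minimization over the sublattice $\{(x,y):y\le x\}$ preserves this property.

(iii) Let $\tau:=-u'/u''$. For an interior point $x$ of $\D_\pi$, let $\Delta_k=t_k-t_{k-1}$ and $q_k=x_k-x_{k-1}$ be the probabilities and prices of the $m+1$ states. Then
\[
-\alpha(x)=\inf\Big\{\sum_kq_kz_k:\ \sum_k\Delta_ku(z_k)\ge0\Big\}.
\]
Suppose that the optimality conditions $u'(z_k)=\ell q_k/\Delta_k$ and $\sum_k\Delta_ku(z_k)=0$ have a solution $(z,\ell)$. By the implicit function theorem it is $C^1$ in $x$ nearby, and $-\partial_k\alpha=z_k-z_{k+1}$. Write $\tau_k=\tau(z_k)$. Differentiating the conditions with respect to $x_j$ gives
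\[
\partial_jz_k=-\tau_k\Big(\frac{\partial_j\ell}{\ell}+\frac{\partial_jq_k}{q_k}\Big),\qquad \sum_kq_k\,\partial_jz_k=0 .
\]
Hence $\partial_j\ell/\ell=-(\tau_j-\tau_{j+1})/\sum_lq_l\tau_l$, and for $k>j$,
\begin{equation}
\label{eq:shortfall}
-\partial_j\partial_k\alpha=\frac{(\tau_j-\tau_{j+1})(\tau_k-\tau_{k+1})}{\sum_lq_l\tau_l}+\One_{\{k=j+1\}}\frac{\tau_k}{q_k}.
\end{equation}

Suppose that $\tau$ is monotone. If $u'$ maps onto $(0,\infty)$, the conditions are solvable at every interior point, with $z_1>\dots>z_{m+1}$. So \eqref{eq:shortfall} is non-negative, and $U$ has substitutes by Lemma \ref{lem:smooth}. It is strictly risk averse, so it has gross substitutes. In general, modify $u$ outside $[-R,R]$ so that $\tau$ is constant on each side. The new $u'$ maps onto $(0,\infty)$, and $U(Z)$ is unchanged when $\|Z\|_\infty\le R/2$. Let $R\to\infty$ and use Proposition \ref{prop:closure}.

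Suppose that $\tau$ is not monotone. By continuity there are $z_2>z_3>z_4>z_5$ with $(\tau_2-\tau_3)(\tau_4-\tau_5)<0$. Add $z_1>\max\{z_2,0\}$ and $z_6<\min\{z_5,0\}$, and choose positive probabilities with $\sum_k\Delta_ku(z_k)=0$. The prices $q_k\propto\Delta_ku'(z_k)$ define an interior point at which $\partial_2\partial_4\alpha>0$. By Lemma \ref{lem:smooth}, substitutes fails.

(iv) For $0<\gamma<\infty$, $U_\gamma$ is of type (ii), while mixtures of $U_0$ and $U_\infty$ are dual utilities. Sufficiency thus follows from Proposition \ref{prop:closure}.

For necessity, suppose that $\nu$ restricted to $(0,\infty)$ is not carried by one point. Take the grid $t_k=k/4$, $k=1,2,3$, and the payoff $Z=\sum_kL_{t_k}$. Let $\Q_\gamma$ have density proportional to $e^{-\gamma Z}$, and put $y_k(\gamma)=\Q_\gamma(\xi\le t_k)$. Near $\One$ the function $w$ is $C^2$, and its Hessian at $\One$ is $-G$, where
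\[
G_{jk}=\int_{(0,\infty)}\gamma\,\mathrm{Cov}^{\Q_\gamma}(L_{t_j},L_{t_k})\,\nu(d\gamma)=\int_{(0,\infty)}\gamma\,y_j(1-y_k)\,\nu(d\gamma),\qquad j\le k .
\]
Differentiation under the integral is justified because the covariances decay exponentially in $\gamma$, locally uniformly. The matrix $G$ is positive definite, and $\nabla w(\One)$ is an interior point of $\D_\pi$. By \eqref{eq:indirect}, $\alpha$ is $C^2$ near this point, with Hessian $G^{-1}$ there.

Put $\kappa(\gamma)=1/(1+e^\gamma)$. Then $y_1/y_2=\kappa$ and $(1-y_3)/(1-y_2)=1-\kappa$. Take expectations under the probability measure on $(0,\infty)$ proportional to $\gamma\,y_2(1-y_2)\,\nu(d\gamma)$. We obtain
\[
(G^{-1})_{13}\det G=G_{12}G_{23}-G_{13}G_{22}=G_{22}^2\big(\E[\kappa]\,\E[1-\kappa]-\E[\kappa(1-\kappa)]\big)=G_{22}^2\,\mathrm{Var}(\kappa)>0 .
\]
By Lemma \ref{lem:smooth}, substitutes fails. \qed

\section{Substitutes Without Gross Substitutes}
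\label{app:counter}

For a benchmark $B\in\X$, let $U(Z)$ be the largest $c$ such that $Z-c$ dominates $B$ in SSD. This law-invariant monetary utility corresponds to an adjusted Expected Shortfall of \citet{BMW}. Every $I_T$ preserves SSD, so $\alpha(T)=-I_T(B)$. This is affine in $T$. Hence \eqref{eq:sub} holds with equality, and $U$ has substitutes.

Take $B=L_{1/4}+L_{1/2}+L_{3/4}$ and the grid $\{1/4,1/2,3/4\}$, so that $\alpha(x)=-(x_1+x_2+x_3)$ on $\D_\pi$. The points $x=(0.1,\,0.3,\,0.5)$ and $y=(0,\,0.3,\,0.6)$ lie in $\D_\pi$. Their maximum is $(0.1,\,0.3,\,0.6)$. Their minimum $(0,\,0.3,\,0.5)$ is not convex, and its convex minorant is $(0,\,0.25,\,0.5)$. By \eqref{eq:indirect},
\[
\bar\alpha_\pi(x\vee_\pi y)+\bar\alpha_\pi(x\wedge_\pi y)=-1.75>-1.8=\bar\alpha_\pi(x)+\bar\alpha_\pi(y).
\]
So $U$ does not have gross substitutes.

\end{document}
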